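\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\def \R {\mathbb{R}}
\def \P {\mathbb{P}}
\def \E {\mathbb{E}}
\def \FF {\mathcal{F}}
\def \CC {\mathcal{C}}
\def \NN {\mathcal{N}}
\def \KK {\mathcal{K}}
\def \one {\mathbf{1}}
\def \fin {\begin{flushright}$\Box$\end{flushright}}

\title{Noisy classification with a clean unlabelled sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In discriminant analysis with errors in variables, the learning samples are noisy whereas the points to be classified are not. We ask whether these clean, unlabelled points help to find the Bayes classifier. Under margin and boundary assumptions, we determine the minimax rate for $n$ noisy labelled points and $N$ clean unlabelled ones. If the label noise is constant on each side of the boundary, the rate improves polynomially and goes through four regimes, all reached with $N=o(n)$. If the label noise is arbitrary, nothing is gained, even with $N=\infty$. A single classifier is optimal in these two cases and in all intermediate ones. A polynomial gain persists when the label noise is only H\"older continuous on each side.
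\end{abstract}

\section{Introduction}

Let $f$ and $g$ be two unknown densities on $\R^d$, $d\geq 2$. We observe two noisy learning samples
\begin{equation}
Z_i^{(1)}=X_i^{(1)}+\epsilon_i^{(1)},\qquad Z_i^{(2)}=X_i^{(2)}+\epsilon_i^{(2)},\qquad i=1,\dots,n,
\label{eq:noisy}
\end{equation}
where the $X_i^{(1)}$ have density $f$, the $X_i^{(2)}$ have density $g$, the errors have a known density $\eta$, and all these variables are independent. A new point $X$, drawn from $f$ or $g$ with equal probabilities, has to be assigned to its population. This is the model of Loustau and Marteau \cite{LMboundary,LMplugin}.

In this model the learning samples are contaminated, but $X$ is not. Whoever runs the classifier therefore collects a third sample
\begin{equation}
U_1,\dots,U_N\quad\mbox{i.i.d. with density }(f+g)/2,
\label{eq:clean}
\end{equation}
independent of \eqref{eq:noisy}, and made of the points submitted so far. These points have no errors and no labels. Can they improve the rate of convergence, and how many are needed?\\

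Without measurement errors, the minimax rates under margin and boundary assumptions go back to \cite{MT}. The use of unlabelled data has been studied under cluster assumptions in \cite{rigollet,singh}, and \cite{gopfert} gives a general minimax discussion. In such settings an unlabelled point can be produced by erasing a label. A polynomial minimax rate can thus improve only if $N$ is much larger than $n$.\\

For the model \eqref{eq:noisy} alone, \cite{LMplugin} treats the case where $f-g$ is smooth, and \cite{LMboundary} gives lower and upper bounds, which do not match, when only the boundary of the Bayes set is smooth. Edges of blurred signals are estimated in \cite{GTZ,GZ}. The closest sampling scheme to ours appears to be that of Hu and Ridder \cite{HR}. They use the marginal law of the true covariate to identify an unknown error distribution in a parametric model. External data serve a similar purpose in \cite{ZLW}. Here $\eta$ is known, so the gain must have another origin. In learning theory, a known input distribution has been used to cope with hidden or corrupted attributes \cite{goldberg,BJT}. We know of no minimax result for \eqref{eq:noisy}--\eqref{eq:clean}.\\

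We find the minimax rate, up to a constant factor, for all $n$ and $N$. The answer depends on how far the contrast $|f-g|/(f+g)$ is from being constant on each side of the boundary. We assume no smoothness and no cluster structure for $f+g$, and the unlabelled sample alone does not identify the boundary.

As an example, take two classes with disjoint supports in the unit square, densities bounded above and below on these supports, a boundary of smoothness $2$, and independent Laplace errors. The minimax excess risk is then of the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$N$ & $[0,n^{3/19}]$ & $[n^{3/19},n^{1/3}]$ & $[n^{1/3},n^{5/9}]$ & $[n^{5/9},\infty)$\\ \hline
rate & $n^{-2/19}$ & $(nN^7)^{-1/20}$ & $(nN^3)^{-1/12}$ & $n^{-2/9}$
\end{tabular}
\end{center}
A vanishing proportion of unlabelled points more than doubles the exponent.\\

Section \ref{s:model} gives the assumptions and the classifier. The lower bound is in Section \ref{s:lower} and the upper bounds are in Section \ref{s:upper}. Section \ref{s:conclusion} discusses what remains open. Section \ref{s:prelim} states the tools for the upper bounds, Section \ref{s:proofs} proves the main results, and Section \ref{s:appendix} proves the lemmas.

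\section{A semi-supervised deconvolution classifier}
\label{s:model}

\subsection{Model}

Put $k=d-1$ and $K=[0,1]^d$, and write $x=(u,y)\in\R^k\times\R$. The Lebesgue measure is denoted by $Q$, and we set
$$h=f-g,\qquad s=f+g.$$
A classifier is a subset $\hat G$ of $K$ built from \eqref{eq:noisy}--\eqref{eq:clean}. The risk $\frac12(\int_{K\setminus G}f+\int_Gg)$ is minimal at $G_K^\star=\{x\in K:h(x)\geq0\}$. We use the two losses
$$d_\Delta(G,G_K^\star)=Q(G\Delta G_K^\star),\qquad d_{f,g}(G,G_K^\star)=\int_{G\Delta G_K^\star}|h|.$$
The second one is twice the excess risk.

\subsection{Assumptions}

Fix $\alpha\in(0,\infty]$, $\gamma,L,c_2>0$, $c_1\geq1$ and $t_0\in(0,1/8]$. The first three assumptions follow \cite{LMboundary}. We keep the boundary away from the top and bottom of $K$, and we state the bounds on the noise for all frequencies.\\

\noindent\textbf{Margin Assumption.} For $0<t<t_0$, we have $Q\{x\in K:|h(x)|\leq t\}\leq c_2t^\alpha$, with $t^\infty=0$.\\

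When $\alpha=\infty$ and $f,g\le c_1$, we have $t_0d_\Delta\leq d_{f,g}\leq c_1d_\Delta$. In this case every result below holds for both losses.\\

\noindent\textbf{Regularity Assumption.} $G_K^\star=G_b:=\{(u,y)\in K:y\leq b(u)\}$ for some $b:[0,1]^k\to[1/4,3/4]$ in $\Sigma(\gamma,L)$.\\

Here $b\in\Sigma(\gamma,L)$ means that $|b(u')-p_{b,u}(u')|\leq L|u'-u|^\gamma$ for all $u,u'$, where $p_{b,u}$ is the Taylor polynomial of $b$ at $u$ whose order is the largest integer strictly less than $\gamma$.\\

\noindent\textbf{Noise Assumption.} We have $\eta(x)=\prod_{i=1}^d\eta_i(x_i)$, the Fourier transforms $\FF[\eta_i]$ are continuously differentiable, and for some $\beta_i>1/2$ and all $t\in\R$,
$$c(1+|t|)^{-\beta_i}\leq|\FF[\eta_i](t)|\leq C(1+|t|)^{-\beta_i},\qquad |\FF[\eta_i]'(t)|\leq C(1+|t|)^{-\beta_i}.$$

The last assumption introduces the parameter $\zeta\geq0$ on which the value of unlabelled data depends.\\

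\noindent\textbf{Homogeneity Assumption.} There are unknown $\theta_1,\theta_2\in[0,1]$ such that
\begin{equation}
\big||h|-\theta_1s\big|\leq\zeta\ \mbox{ on }G_K^\star,\qquad \big||h|-\theta_2s\big|\leq\zeta\ \mbox{ on }K\setminus G_K^\star.
\label{eq:hom}
\end{equation}

We denote by $\CC(\alpha,\gamma,\zeta)$ the set of pairs of densities bounded by $c_1$ that satisfy the margin, regularity and homogeneity assumptions. The noise assumption is in force throughout. The letters $c,C,C_0,\dots$ stand for positive constants that may depend on $d,\alpha,\gamma,L,c_1,c_2,t_0$ and $\eta$, but never on $n$, $N$, $\zeta$ or $(f,g)$.\\

\textsc{Remark 1.} The case $\zeta=0$ covers classes with disjoint supports in $K$, for which $\theta_1=\theta_2=1$. It also covers labels flipped with a probability that depends only on the side of the boundary. For $\zeta\geq c_1$, condition \eqref{eq:hom} is void and we are back in the setting of \cite{LMboundary}.\\

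We can now define the rate. Set
$$B=\sum_{i=1}^d\beta_i,\qquad B'=\sum_{i=1}^{d-1}\beta_i,\qquad r=2+\frac2\alpha+\frac{d-1}\gamma,$$
and, for $0<\delta\leq\ell\leq1$ and with $1/0=\infty$,
\begin{align}
\Phi(\delta,\ell)&=n\,\delta^r\,\ell^{2\beta_d-1}\big(\ell\wedge\delta^{1/\gamma}\big)^{2B'},\label{eq:Phi}\\
\ell^\star(\delta)&=\delta\vee\min\big\{N\delta^r,\ \delta^{1+1/\alpha}/\zeta,\ 1\big\}.\label{eq:ell}
\end{align}
The map $\delta\mapsto\Phi(\delta,\ell^\star(\delta))$ is continuous and increases strictly from $0$ to $n$. We define $\delta^\star=\delta^\star(n,N,\zeta)$ by
\begin{equation}
\Phi\big(\delta^\star,\ell^\star(\delta^\star)\big)=1.
\label{eq:rate}
\end{equation}
Its value for $N=0$ does not depend on $\zeta$ and is denoted by $\delta_0$. We have
\begin{equation}
n^{-1/r}\leq\delta^\star\leq\delta_0=n^{-1/(r-1+2\beta_d+2B'/(\gamma\wedge1))}.
\label{eq:delta0}
\end{equation}
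Whenever a value of $\delta$ is under consideration, we write
$$w=\delta^{1/\gamma},\qquad\mu=\delta^{1+1/\alpha},\qquad\mbox{so that }\delta^r=\mu^2w^k.$$

\subsection{The classifier}
\label{s:classifier}

For $\psi\in C_c^\infty(\R^d)$, let $\psi_\eta=\FF^{-1}\big[\FF[\psi]/\FF[\eta](-\,\cdot)\big]$. Then $\E\psi_\eta(x+\epsilon)=\psi(x)$ for all $x$. Hence
$$\hat h(\psi)=\frac1n\sum_{i=1}^n\big[\psi_\eta(Z_i^{(1)})-\psi_\eta(Z_i^{(2)})\big]\qquad\mbox{and}\qquad\hat s(\psi)=\frac2N\sum_{i=1}^N\psi(U_i)$$
are unbiased estimators of $\int\psi h$ and $\int\psi s$ (we put $\hat s=0$ if $N=0$). The second one makes sense for discontinuous $\psi$, and this is what the clean sample contributes.

The classifier depends on a target accuracy $\delta$ and on a bandwidth $\ell$, with $0<\delta\leq\ell\leq1$. Its boundary is piecewise polynomial, as in \cite{KT}. Each piece is chosen by pairwise tests, following \cite{birge}, and each test uses a smooth probe function, in the spirit of \cite{GTZ,GZ}.\\

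\noindent\textbf{Contrasts.} Fix two smooth functions $\psi_1,\psi_2$ with values in $[0,1]$, each equal to $1$ on some ball, and supported respectively in $[0,1]^k\times[0,1/5]$ and $[0,1]^k\times[4/5,1]$. Put
\begin{equation}
\hat\theta_i=1\wedge\frac{|\hat h(\psi_i)|}{\hat s(\psi_i)},\qquad i=1,2,
\label{eq:theta}
\end{equation}
with $\hat\theta_i=1$ if the denominator vanishes.\\

\noindent\textbf{Candidates.} Split $[0,1]^k$ into cubes $A$, called cells, of side $1/\lceil1/w\rceil\in[w/2,w]$. Let $\|\cdot\|_A$ be the supremum norm on $A$, and let $L_1=1+Lk^{\gamma/2}$. Consider the polynomials of degree less than $\gamma$ that are bounded by $L_1$ on $[0,1]^k$ and map $A$ into $[1/5,4/5]$. Let $\NN_A$ be a maximal family of such polynomials whose mutual distances in $\|\cdot\|_A$ are at least $\delta$.\\

\noindent\textbf{Tests.} Take a pair $\{q,q'\}\subset\NN_A$, and put $D=\|q-q'\|_A$ and $\bar q=(q+q')/2$. By Lemma \ref{l:poly} below, there is a cube $I\subset A$ of side $c_0w$ on which $|q-q'|\geq D/2$. We fix one, with centre $u^I$, and call \emph{upper} the polynomial of the pair that is larger on $I$. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. The probe of the pair is
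\begin{equation}
\psi(u,y)=\phi\left(\frac{8(y-\bar q(u))}{D\vee\ell}\right)\prod_{i=1}^k\phi\left(\frac{2(u_i-u_i^I)}{c_0w}\right).
\label{eq:probe}
\end{equation}
It is supported in $K$. We cut it into $\psi^-=\psi\one_{\{y\leq\bar q(u)\}}$ and $\psi^+=\psi\one_{\{y>\bar q(u)\}}$, and compute
\begin{equation}
T=\hat h(\psi)-\one_{\{D<\ell\}}\big[\hat\theta_1\hat s(\psi^-)-\hat\theta_2\hat s(\psi^+)\big].
\label{eq:test}
\end{equation}
The upper polynomial beats the other one if $T\geq0$, and is beaten by it otherwise.\\

\noindent\textbf{Selection.} Let $\Delta_A(q)$ be the largest value of $\|q'-q\|_A$ among the $q'$ that beat $q$, or $0$ if there is none. Let $\hat q_A$ minimize $\Delta_A$ over $\NN_A$. We set
$$\hat G_{\delta,\ell}=\bigcup_A\{(u,y)\in K:u\in A,\ y\leq\hat q_A(u)\}.$$

\textsc{Remark 2.} The bracket in \eqref{eq:test} predicts the value that $\hat h(\psi)$ would take if the boundary were $\bar q$. Without this prediction, the sign of $\hat h(\psi)$ is informative only if the probe fits between the two candidates. With it, the probe can be much thicker than the target accuracy, and a thick probe is cheaper to deconvolve. For $\ell=\delta$ the unlabelled sample is not used.

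\section{Lower bound}
\label{s:lower}

\begin{thm}
\label{t:lower}
For all $n\geq1$, $N\geq0$ and $\zeta\geq0$,
$$\inf_{\hat G}\ \sup_{(f,g)\in\CC(\alpha,\gamma,\zeta)}\E\,d_\Delta(\hat G,G_K^\star)\geq c\,\delta^\star(n,N,\zeta),$$
where the infimum runs over all classifiers based on \eqref{eq:noisy}--\eqref{eq:clean}. This includes $N=\infty$, understood as exact knowledge of $f+g$. If $\eta$ has unbounded support, the bound still holds when $\theta_1=\theta_2=1$ is imposed in \eqref{eq:hom}.
\end{thm}

\textsc{Remark 3.} The proof explains the form of \eqref{eq:rate}. Raising the boundary by $\delta$ over one cell transfers a mass of order $\mu w^k$ from $g$ to $f$. To conceal this from the noisy samples, we cancel the transfer by a correction spread over a distance $\ell$ on both sides. The remaining information is of order $\Phi(\delta,\ell)$, so $\ell$ should be small. But the correction has height $\mu/\ell$, and it must change either the contrast or the sum $f+g$. The first option requires $\mu/\ell\lesssim\zeta$. The second escapes the clean sample only if $N\mu^2w^k/\ell\lesssim1$. This gives \eqref{eq:ell}.\\

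\textsc{Remark 4.} For fixed $\zeta>0$ we have $\ell^\star(\delta)\leq(1\vee\zeta^{-1})\delta$, so $\delta^\star$ is within a constant factor, depending on $\zeta$, of $\delta_0$. Under the assumptions of \cite{LMboundary} alone, even an infinite clean sample leaves the rate unchanged.

\section{Upper bounds}
\label{s:upper}

\subsection{A preliminary result}

We call $(\delta,\ell)$ \emph{admissible} if $\Phi(\delta,\ell)\geq1$ and $\delta\leq\ell\leq\ell^\star(\delta)$.

\begin{prop}
\label{p:fixed}
There are constants $C_0,C,c$ such that, for every admissible $(\delta,\ell)$ and every $(f,g)\in\CC(\alpha,\gamma,\zeta)$,
$$\P\big(d_\Delta(\hat G_{\delta,\ell},G_K^\star)>C_0\delta\big)\leq C\exp\big(-c\,\delta^{-(d-1)/\gamma}\big).$$
\end{prop}

\subsection{Choice of the bandwidth and related rates of convergence}

Admissibility depends on $\zeta$, which is unknown in practice. We remove this dependence by Lepski's method \cite{lepski}. Consider the values $\delta_j=2^{-j}\delta_0$, $j\geq0$, for which $\Phi(\delta_j,1)\geq1$. Let $\ell_j$ be the smallest $\ell\in[\delta_j,1]$ such that $\Phi(\delta_j,\ell)\geq1$, and put $\hat G_j=\hat G_{\delta_j,\ell_j}$. Define
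$$\hat\jmath=\max\big\{j:\ d_\Delta(\hat G_j,\hat G_i)\leq2C_0\delta_i\mbox{ for all }i\leq j\big\},\qquad\hat G=\hat G_{\hat\jmath}.$$

\begin{thm}
\label{t:upper}
The classifier $\hat G$ does not depend on $\zeta$, $\theta_1$ or $\theta_2$. For all $n\geq1$, $0\le N<\infty$ and $\zeta\geq0$, it satisfies
$$\sup_{(f,g)\in\CC(\alpha,\gamma,\zeta)}\E\,d_\Delta(\hat G,G_K^\star)\leq C\,\delta^\star(n,N,\zeta).$$
\end{thm}

Thus $\delta^\star$ is the minimax rate, with no logarithmic factor. For homogeneous label noise it takes the following form.

\begin{cor}
\label{c:phases}
Let $\gamma\geq1$, and define $\nu_1\leq\nu_2<\nu_3<1$ by
$$\nu_1=\frac{r-1}{r-1+2B},\qquad\nu_2=\frac{\gamma r-1}{\gamma r-1+2B},\qquad\nu_3=\frac{\gamma r}{\gamma r+2B'}.$$
The minimax rate for $d_\Delta$ over $\CC(\alpha,\gamma,0)$ is
$$\delta^\star(n,N,0)=\begin{cases}
n^{-1/(r-1+2B)}&\mbox{if }N\leq n^{\nu_1},\\[2pt]
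\big(nN^{2B-1}\big)^{-1/(2Br)}&\mbox{if }n^{\nu_1}\leq N\leq n^{\nu_2},\\[2pt]
\big(nN^{2\beta_d-1}\big)^{-1/(2\beta_dr+2B'/\gamma)}&\mbox{if }n^{\nu_2}\leq N\leq n^{\nu_3},\\[2pt]
n^{-1/(r+2B'/\gamma)}&\mbox{if }N\geq n^{\nu_3}.
\end{cases}$$
For $\alpha=\infty$ this is also the minimax rate of the excess risk.
\end{cor}

The table of the introduction is the case $d=\gamma=\beta_1=\beta_2=2$, $\alpha=\infty$.\\

\textsc{Remark 5.} With $N$ clean \emph{labelled} points, the rate of \cite{MT} for $d_\Delta$ is $N^{-1/(r-1)}$. It equals $\delta_0$ exactly when $N=n^{\nu_1}$. Clean points therefore start to be useful at the same sample size whether or not they carry labels.\\

\textsc{Remark 6.} The whole gain is obtained with $n^{\nu_3}=o(n)$ points. From then on $\beta_d$ is absent from the exponent, and the other $\beta_i$ are divided by $\gamma$. For $\alpha=\infty$ and $\gamma\to\infty$, the exponent tends to $1/2$ in the last regime, against $1/(1+2B)$ in the first.

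\subsection{Smoothly varying label noise}

Remark 4 might suggest that the gain requires an almost constant contrast. In fact it is enough that the contrast does not oscillate quickly. For $\sigma\in(0,1]$, let $\CC_\sigma(\gamma)$ be the set of pairs in $\CC(\infty,\gamma,c_1)$ such that $|h|=\theta s$ on $K$, where $\theta:K\to[0,1]$ satisfies
$$|\theta(x)-\theta(x')|\leq L|x-x'|^\sigma$$
whenever $x$ and $x'$ lie on the same side of the boundary. Put
$$\bar\gamma=\gamma\vee(1+\sigma),\qquad\bar\ell(\delta)=\delta\vee\min\big\{N\delta^r,\delta^{1-\sigma/\bar\gamma}\big\}.$$

\begin{thm}
\label{t:holder}
Let $\alpha=\infty$, and let $\bar\delta$ solve $\Phi(\bar\delta,\bar\ell(\bar\delta))=1$. There is a classifier $\tilde G$ such that
$$\sup_{(f,g)\in\CC_\sigma(\gamma)}\E\,d_{f,g}(\tilde G,G_K^\star)\leq C\bar\delta.$$
This rate is minimax over $\CC_\sigma(\gamma)$ whenever $N\bar\delta^r\leq\bar\delta^{1-\sigma/\bar\gamma}$.
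\end{thm}

\textsc{Remark 7.} In the example of the introduction, replace disjoint supports by a contrast that is Lipschitz on each side. The first two columns of the table remain exact. Thus $n^{1/3}$ unlabelled points bring the minimax rate from $n^{-2/19}$ to $n^{-1/6}$.

\section{Conclusion}
\label{s:conclusion}

\begin{description}
\item[Comparison with \cite{LMboundary}] The gain is measured against the exact supervised rate $\delta_0$. In our notation, the lower and upper bounds of \cite{LMboundary} for $d_\Delta$ have exponents
$$\frac1{r-1+2\beta_d+2B'/\gamma}\qquad\mbox{and}\qquad\frac1{r-1+2(1+1/\alpha)B}.$$
By \eqref{eq:delta0}, the first is the exponent of $\delta_0$ exactly when $\gamma\leq1$. The second, stated there for $\gamma>d-1$, is the exponent of $\delta_0$ exactly when $\alpha=\infty$. Since $\beta_d>1/2$, the last regime of Corollary \ref{c:phases} is faster than both.

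\item[Excess risk for finite $\alpha$] In this case we determine the rate for $d_\Delta$ only. For $d_{f,g}$, our results place the minimax risk between the values of $\delta^\star$ for the margin parameters $\infty$ and $\alpha$, up to constants.

\item[Large $N$ and smooth contrast] We do not know the minimax rate over $\CC_\sigma(\gamma)$ beyond the range given in Theorem \ref{t:holder}.

\item[Adaptation] The classifier adapts to the label noise, but it uses $\alpha$, $\gamma$, $\eta$ and the constants of the class. By the argument of \cite{HR}, the three samples together also carry information on $\eta$. It would be interesting to know how much of the gain survives when $\eta$ has to be estimated.
\end{description}

\section{Preliminaries to the proofs}
\label{s:prelim}

The upper bounds rest on three lemmas, proved in Section \ref{s:appendix}. We fix $0<\delta\leq\ell\leq1$ and a pair $(f,g)\in\CC(\alpha,\gamma,c_1)$, so that no homogeneity is assumed for now. We write
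$$\lambda=\ell\wedge w,\qquad\lambda_1=\dots=\lambda_k=\lambda,\qquad\lambda_d=\ell,\qquad M=\lceil\max_i\beta_i\rceil+1.$$
The first lemma collects standard facts on polynomials.

\begin{lemma}
\label{l:poly}
Let $A$ be a cell.
\begin{itemize}
\item[(i)] All derivatives of the elements of $\NN_A$ are bounded by $C$ on $[0,1]^k$.
\item[(ii)] There is a constant $c_0$ such that every polynomial $q$ of degree less than $\gamma$ satisfies $|q|\geq\|q\|_A/2$ on some cube $I\subset A$ of side $c_0w$.
\item[(iii)] For $t>0$ and $q_0\in\NN_A$, we have $\sum_{q\in\NN_A}e^{-t\|q-q_0\|_A/\delta}\leq C(t)$.
\item[(iv)] If $L_1\delta\leq1/20$, there is $q_A^\star\in\NN_A$ with $\|q_A^\star-b\|_A\leq L_1\delta$.
\end{itemize}
\end{lemma}

Suppose that $L_1\delta\leq1/20$. If $\hat q_A\neq q_A^\star$, one of them beats the other. Hence $\|\hat q_A-q_A^\star\|_A\leq\Delta_A(\hat q_A)\vee\Delta_A(q_A^\star)=\Delta_A(q_A^\star)$, and
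\begin{equation}
d_\Delta(\hat G_{\delta,\ell},G_K^\star)\leq L_1\delta+w^k\sum_A\Delta_A(q_A^\star).
\label{eq:tournament}
\end{equation}
So only the tests involving $q_A^\star$ matter. The margin assumption is global, and we localize it through
$$v_A=w^{-k}Q\big\{x\in A\times[0,1]:|h(x)|\leq t_0\delta^{1/\alpha}/2\big\}.$$
We have $w^k\sum_Av_A\leq c_2\delta$, and $v_A=0$ if $\alpha=\infty$. The second lemma bounds the signal in \eqref{eq:test} from below.

\begin{lemma}
\label{l:signal}
There are constants $C_1,c_3$ with the following property. Assume $L_1\delta\le1/20$, and let $q\in\NN_A$ satisfy $D=\|q-q_A^\star\|_A\geq C_1(\delta+v_A)$. Let $\psi$ be the probe of $\{q,q_A^\star\}$. Put $\iota=1$ if $q_A^\star$ is the upper polynomial and $\iota=-1$ otherwise. Suppose that \eqref{eq:hom} holds on the support of $\psi$ with $\vartheta_1,\vartheta_2\in[0,1]$ and $\zeta'$ in place of $\theta_1,\theta_2$ and $\zeta$. Then
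$$\iota\left[\int\psi h-\one_{\{D<\ell\}}\int(\vartheta_1\psi^--\vartheta_2\psi^+)s\right]\geq c_3\frac D\delta\,\mu w^k-\one_{\{D<\ell\}}\,\zeta'\ell w^k.$$
\end{lemma}

The third lemma controls the fluctuations. We say that a function $\Psi$ has \emph{size} $J$ if $|\Psi|\leq1$ and its support has measure at most $J\ell w^k$. We say that it is \emph{regular} if it belongs to $C_c^\infty(\R^d)$ and
$$\|\partial^m\Psi\|_\infty\leq C_\star\prod_{i=1}^d\lambda_i^{-m_i}\qquad\mbox{for all }m\in\{0,\dots,M\}^d.$$
By Lemma \ref{l:poly}(i) and the chain rule, we can choose the constant $C_\star$ so that $\psi_1$, $\psi_2$ and all the probes \eqref{eq:probe} are regular. A probe has size $D/\delta$, because $D\vee\ell\leq\ell D/\delta$.

\begin{lemma}
\label{l:dev}
Let $\Psi$ have size $J$, with $0<J\leq2^k/(\delta w^k)$, and let $0<\kappa\leq1$.
\begin{itemize}
\item[(i)] If $\Psi$ is regular and $\Phi(\delta,\ell)\geq1$, then
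$\P\big(|\hat h(\Psi)-\int\Psi h|\geq\kappa J\mu w^k\big)\leq2e^{-c\kappa^2J}$.
\item[(ii)] If $\ell\leq N\delta^r$, then
$\P\big(|\hat s(\Psi)-\int\Psi s|\geq\kappa J\mu w^k\big)\leq2e^{-c\kappa^2J}$.
\end{itemize}
\end{lemma}

\section{Proofs}
\label{s:proofs}

\subsection{Proof of Theorem \ref{t:lower}}

We use Assouad's method (see \cite{tsybakov}). As in \cite{fan,LMboundary}, the densities are given Cauchy-type tails in order to control $\chi^2$ divergences.

Take $\delta=\delta^\star$ and $\ell=\ell^\star(\delta)$, and keep the notation $\lambda,\lambda_i,M$ of Section \ref{s:prelim}. Let $\theta=1/2$ for the main assertion and $\theta=1$ for the last one. Put $\tau=\theta\delta^{1/\alpha}/2$. The number $a>0$ is a small constant, and the constants $c,C$ of this proof do not depend on it.

\subsubsection{Construction of the hypotheses}

\textit{Boundaries.} We define a reference boundary $b_0$ and a set $\mathcal I$ of directions, according to two cases.
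\begin{itemize}
\item In the \emph{flat case} $\ell\geq w$, we take $b_0=1/2$. We set $\mathcal I=\{d\}$ if $\ell<1$ and $\mathcal I=\emptyset$ if $\ell=1$.
\item In the \emph{tilted case} $\ell<w$, we take $b_0(u)=1/2-(u_1+\dots+u_k)/(8k)$ and $\mathcal I=\{1,\dots,d\}$. Since $\delta\leq\ell$, this case occurs only if $\gamma>1$.
\end{itemize}
Write $z=y-b_0(u)$ and consider the strip $\Gamma=\{x\in K:0<z\leq a\delta\}$. A line in a coordinate direction $i\in\mathcal I$ meets $\Gamma$ in a set of length at most $8ka\delta$. This is the reason for the tilt.

Divide each cell $A$ of Section \ref{s:classifier} into $2^{Mk}$ subcubes of side $w_1=2^{-M}/\lceil1/w\rceil$, indexed in the natural way by $\{0,\dots,2^M-1\}^k$. The \emph{parity} of a subcube is that of the total number of ones in the binary expansions of its $k$ indices. This is Prouhet's partition (see \cite{AS}), which will provide vanishing moments. We identify a subcube with its lowest corner $o$. For $\omega=(\omega_A)_A$ with $\omega_A\in\{0,1\}$, let $O_\omega$ be the set of subcubes whose parity is $\omega_A$, where $A$ is the cell containing them.

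Fix a nonzero smooth function $\varphi:\R^k\to[0,1]$ supported in $(1/4,3/4)^k$, and put
$$\varphi_o(u)=a\delta\,\varphi\Big(\frac{u-o}{w_1}\Big),\qquad b_\omega=b_0+\sum_{o\in O_\omega}\varphi_o,\qquad S_o=\tau\one_{\{0<z\leq\varphi_o(u)\}}.$$

\noindent\textit{Corrections.} Let $\KK$ be a bounded function supported in $[1/2,1]$, with $\int\KK=1$ and $\int t^j\KK(t)dt=0$ for $1\leq j<M$. Put $\ell'=2^{-M-3}\ell\leq1/32$. Denote by $\KK_i^\pm$ the convolution with $\KK(\pm\,\cdot/\ell')/\ell'$ in the $i$-th variable, and define
$$P_o^\pm=\prod_{i\in\mathcal I}(\mathrm{Id}-\KK_i^\pm)S_o,\qquad V_o^\pm=P_o^\pm-S_o.$$
If $\ell=1$, then $V_o^\pm=0$. Otherwise, each term in the expansion of $V_o^\pm$ contains at least one operator $\KK_i^\pm$. These operators are bounded on $L^\infty$, and the bound on the sections of $\Gamma$ gives $\|\KK_i^\pm S_o\|_\infty\leq8ka\delta\tau\|\KK\|_\infty/\ell'$. Hence
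\begin{equation}
\|V_o^\pm\|_\infty\leq\bar v:=Ca\mu/\ell,
\label{eq:V}
\end{equation}
and $\bar v\leq\theta/4$ for small $a$, because $\mu\leq\ell$.

The operator $\KK_i^\pm$ moves mass in the $i$-th direction, with the sign $\pm$, by an amount between $\ell'/2$ and $\ell'$. For $i\in\mathcal I$ this changes $z$, with the same sign, by at least $\ell'/(16k)$, which exceeds $a\delta$ for small $a$. Therefore
\begin{equation}
V_o^+=0\ \mbox{ outside }\{a\delta<z\leq3\ell'\},\qquad V_o^-=0\ \mbox{ outside }\{-3\ell'\leq z<0\}.
\label{eq:suppV}
\end{equation}
In the tilted case we have $\ell'\leq w_1/4$. So in both cases $V_o^\pm(u,y)$ vanishes unless $u$ lies in the interior of the subcube $o$. The functions $V_o^\pm$ thus live on pairwise disjoint subsets of $K\setminus\Gamma$.\\

\noindent\textit{Densities.} Let $\rho_0=\tau$ on $\Gamma$ and $\rho_0=\theta/2$ on $K\setminus\Gamma$. On $K$, define
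\begin{align}
\rho_\omega&=\rho_0+\sum_{o\in O_\omega}(V_o^--V_o^+)=\rho_0+\sum_{o\in O_\omega}(P_o^--P_o^+),\label{eq:rho}\\
h_\omega&=(2\one_{G_{b_\omega}}-1)\rho_\omega=(2\one_{G_{b_0}}-1)\rho_0+\sum_{o\in O_\omega}(P_o^-+P_o^+),\label{eq:h}
\end{align}
where the last equality uses \eqref{eq:suppV}. By \eqref{eq:ell}, one of the following two situations occurs.
\begin{itemize}
\item[(a)] We have $\ell=1$ or $\ell\geq N\delta^r$. We then set $s_\omega=\rho_\omega/\theta$.
\item[(b)] Condition (a) fails and $\mu/\ell\leq\zeta$. We then set $s_\omega=(\rho_0+\bar v)/\theta$.
\end{itemize}
In both, $0<\rho_\omega\leq\theta s_\omega$ and $s_\omega\leq3/4$ on $K$, while $\rho_\omega\geq\theta/4$ and $s_\omega\geq1/4$ on $K\setminus\Gamma$.

Put $f_\omega=(s_\omega+h_\omega)/2$ and $g_\omega=(s_\omega-h_\omega)/2$ on $K$. These functions take values in $[0,3/4]$. Their integrals over $K$ do not depend on $\omega$, since for each sign the $P_o^\pm$ are translates of one another, and all the $O_\omega$ have the same cardinality. Outside $K$, let $f_\omega$ and $g_\omega$ be the multiples of
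$$\varpi(x)=\prod_{i=1}^d(1+x_i^2)^{-1}$$
that make them probability densities. The two multipliers lie in $[\pi^{-d}/4,1]$ and do not depend on $\omega$.

\subsubsection{Verification of the assumptions}

The densities are bounded by $1\leq c_1$, and the Bayes set is $G_{b_\omega}$. The bumps $\varphi_o$ have disjoint supports and $\delta\leq Cw_1^\gamma$, so their sum belongs to $\Sigma(\gamma,L)$ for small $a$. Adding $b_0$ does not affect this, since $b_0$ is a polynomial of degree less than $\gamma$. Moreover $3/8\leq b_\omega\leq1/2+a\le 3/4$.

For the margin, note that $|h_\omega|\geq\theta/4\geq t_0$ on $K\setminus\Gamma$ and $|h_\omega|=\tau$ on $\Gamma$. For $t<t_0$, the set $\{x\in K:|h_\omega|\leq t\}$ is thus empty unless $\tau\leq t$, which forces $\alpha<\infty$. In that event its measure is $a\delta=a(2\tau/\theta)^\alpha\leq a4^\alpha t^\alpha\leq c_2t^\alpha$ for small $a$.

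Finally, $\theta s_\omega-|h_\omega|$ vanishes in situation (a). In situation (b) it lies in $[0,2\bar v]$, and $2\bar v\leq2Ca\zeta\leq\zeta$ for small $a$. So $(f_\omega,g_\omega)\in\CC(\alpha,\gamma,\zeta)$, with $\theta_1=\theta_2=\theta$.

\subsubsection{Final bound}

Let $\omega$ and $\omega'$ differ only on the cell $A$.\\

\noindent\textit{The clean sample.} If $\ell=1$, or in situation (b), $f_\omega+g_\omega$ does not depend on $\omega$. This covers $N=\infty$. In the remaining case $\ell\geq N\mu^2w^k$. By \eqref{eq:V} and \eqref{eq:suppV}, $s_\omega-s_{\omega'}$ is bounded by $C\bar v$ and vanishes outside a subset of $K\setminus\Gamma$ of measure at most $C\ell w^k$. Since $s_{\omega'}\geq1/4$ there, the $\chi^2$ divergence between the two laws of $U_1$ satisfies
\begin{equation}
N\chi^2\leq CN\bar v^2\ell w^k\leq Ca^2N\mu^2w^k/\ell\leq Ca^2.
\label{eq:chiU}
\end{equation}

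\noindent\textit{The noisy samples.} We first show that
\begin{equation}
f_\omega*\eta\geq c\varpi,\qquad g_\omega*\eta\geq c\varpi\qquad\mbox{on }\R^d.
\label{eq:floor}
\end{equation}
Let $E=\Gamma$ if $\theta=1/2$, and $E=K$ if $\theta=1$. As $f_\omega\wedge g_\omega\geq(1-\theta)s_\omega/2$ on $K$, we have $f_\omega\wedge g_\omega\geq c\varpi$ outside $E$. Also $\varpi(x-x')\geq c(R)\varpi(x)$ for $|x'|\leq R$. It is thus enough to find a constant $R$ such that $\P(|\epsilon|\leq R,\ x-\epsilon\notin E)\geq c$ for all $x$.

If $\theta=1/2$, take $R$ with $\P(|\epsilon|\leq R)\geq1/2$. We have $\eta\in L^2$ because $\beta_i>1/2$, so $\P(x-\epsilon\in\Gamma)\leq\|\eta\|_2\sqrt a\leq1/4$ for small $a$. If $\theta=1$, the support of $\eta$ is unbounded. There are then two balls of positive $\eta$-mass at distance greater than $\sqrt d$, and $x-K$ misses at least one of them. This proves \eqref{eq:floor}.

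By \eqref{eq:rho} and \eqref{eq:h}, the differences $f_\omega-f_{\omega'}$ and $g_\omega-g_{\omega'}$ are linear combinations, with bounded coefficients, of the two functions
$$F^\pm=\sum_{o\mbox{\scriptsize\ in }A}(-1)^{\mathrm{parity}(o)}P_o^\pm.$$
Let $\xi^\pm$ be the Dirac mass at $0$ minus the measure with density $\KK(\pm\,\cdot/\ell')/\ell'$. We express $F^\pm$ through functions of the form $\xi*S_o$, where $\xi=\xi_1\otimes\dots\otimes\xi_d$ is a signed product measure.
\begin{itemize}
\item In the tilted case, $F^\pm$ is a signed sum of $2^{Mk}$ such functions, with $\xi_i=\xi^\pm$ for all $i$. Here $\lambda=\ell$.
\item In the flat case, $F^\pm=\xi*S_o$, where $o$ is the lowest corner of $A$. For $i\leq k$, the measure $\xi_i$ puts a mass $\pm1$ at each point $jw_1$, $0\le j<2^M$, according to the parity of the number of binary ones of $j$. Thus
$$\FF[\xi_i](t)=\prod_{j=0}^{M-1}\big(1-e^{-\mathrm i2^jw_1t}\big).$$
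The measure $\xi_d$ is $\xi^\pm$ if $\ell<1$, and the Dirac mass at $0$ if $\ell=1$. Here $\lambda=w$.
\end{itemize}
Each $\xi_i$ has total variation at most $C$ and is supported in $[-\lambda_i,\lambda_i]$. Except for the Dirac mass, for which $\lambda_d=1$, its moments of order $0,\dots,M-1$ vanish. In every case, Taylor's formula gives
$$|\FF[\xi_i](t)|+|\FF[\xi_i]'(t)|\leq C\min\{1,\lambda_i(1+|t|)\}^{M-1}.$$
Since $M-1\geq\beta_i$, the function $H_i=\FF[\xi_i]\FF[\eta_i]$ satisfies
$$|H_i(t)|+|H_i'(t)|\leq C\min\{\lambda_i,|t|^{-1}\}^{\beta_i}.$$
Now $1/\varpi=\sum_{m\in\{0,1\}^d}x^{2m}$. The formulas of Plancherel and Leibniz yield
$$\int\frac{(\xi*S_o*\eta)^2}\varpi\leq C\lambda^{2B'}\sum_{m\in\{0,1\}^d}\int\big|\FF[x^mS_o](t)\big|^2\min\{\ell,|t_d|^{-1}\}^{2\beta_d}\,dt.$$
For fixed $t_d$, Plancherel's formula in the first $k$ variables gives
$$\int\big|\FF[x^mS_o](t)\big|^2dt_1\dots dt_k\leq C\int\Big(\int S_o(u,y)\,dy\Big)^2du\leq Ca^2\mu^2w^k.$$
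Moreover $\int\min\{\ell,|t|^{-1}\}^{2\beta_d}dt\leq C\ell^{2\beta_d-1}$, because $\beta_d>1/2$. With \eqref{eq:floor}, we conclude that the $\chi^2$ divergence between the two laws of $Z_1^{(1)}$, or of $Z_1^{(2)}$, satisfies
\begin{equation}
n\chi^2\leq Ca^2\,n\mu^2w^k\ell^{2\beta_d-1}\lambda^{2B'}=Ca^2\,\Phi(\delta,\ell)=Ca^2.
\label{eq:chiZ}
\end{equation}

By \eqref{eq:chiU} and \eqref{eq:chiZ}, the Kullback divergence between the laws of all the data under $\omega$ and $\omega'$ is at most $Ca^2$. For small $a$, their total variation distance is at most $1/2$. Inside $A\times[0,1]$, the two Bayes sets differ by a set of measure $a\delta|A|\int\varphi$, where $|A|$ is the volume of $A$. So the expected loss of any classifier on $A\times[0,1]$, averaged over $\omega$ and $\omega'$, is at least a quarter of this quantity. Averaging over all $\omega$ and summing over the cells gives the lower bound $(a/4)\,\delta\int\varphi$.
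\fin

\subsection{Proof of Proposition \ref{p:fixed}}

We may assume $L_1\delta\leq1/20$, since otherwise the claim holds as soon as $C_0\geq20L_1$. If $\ell=\delta$, no pair has $D<\ell$. We then let $\Omega$ be the whole probability space and skip Step 1. If $\ell>\delta$, admissibility gives $\ell\leq N\delta^r$ and $\zeta\leq\mu/\ell$.\\

\noindent\textit{Step 1: the contrasts.} The functions $\psi_1,\psi_2$ have size $1/(\ell w^k)$. By Lemma \ref{l:dev} with $\kappa=1$, there is an event $\Omega$ with $\P(\Omega^c)\leq8\exp(-cw^{-k})$ on which the four estimates in \eqref{eq:theta} are within $\mu/\ell$ of their means. Each $\psi_i$ is supported on one side of the boundary, so on $\Omega$ condition \eqref{eq:hom} gives
$$\big||\hat h(\psi_i)|-\theta_i\hat s(\psi_i)\big|\leq3\mu/\ell.$$
By the margin assumption, $\int\psi_is\geq\int\psi_i|h|\geq c'$ for a constant $c'>0$. If $\mu/\ell\leq c'/2$, then $\hat s(\psi_i)\geq c'/2$ and $|\hat\theta_i-\theta_i|\leq6\mu/(c'\ell)$. If $\mu/\ell>c'/2$, the last bound is trivial. Since $s\leq2c_1$, it follows that on $\Omega$ condition \eqref{eq:hom} holds with $\hat\theta_1$, $\hat\theta_2$ and $\zeta'=C_2\mu/\ell$.\\

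\noindent\textit{Step 2: simultaneous defeats.} The tests in different cells are dependent. We handle this by adding up their statistics. Put $C_3=1\vee C_1\vee(2C_2/c_3)$. A \emph{challenge} is a nonempty set of cells together with, for each of them, an element $q_A\in\NN_A$ such that
$$D_A:=\|q_A-q_A^\star\|_A\geq C_3(\delta+v_A).$$
Its weight is $J=\sum_AD_A/\delta$, which is at most $2^k/(\delta w^k)$. It \emph{succeeds} if each $q_A$ beats $q_A^\star$.

Fix a challenge. Let $\psi_A$, $\iota_A$ and $T_A$ be the probe, the sign and the statistic of the pair $\{q_A,q_A^\star\}$. Summing over the cells of the challenge, put
$$\Psi=\sum_A\iota_A\psi_A,\qquad\Psi^\pm=\sum_{A:\,D_A<\ell}\iota_A\psi_A^\pm.$$
The supports of the $\psi_A$ have disjoint interiors. Hence these three functions have size $J$, and $\Psi$ is regular. If the challenge succeeds, then
$$\hat h(\Psi)-\hat\theta_1\hat s(\Psi^-)+\hat\theta_2\hat s(\Psi^+)=\sum_A\iota_AT_A\leq0.$$
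Lemma \ref{l:signal} is deterministic, so on $\Omega$ we may apply it with $\vartheta_i=\hat\theta_i$. By the choice of $C_3$, it gives
$$\int\Psi h-\hat\theta_1\int\Psi^-s+\hat\theta_2\int\Psi^+s\geq\frac{c_3}2J\mu w^k.$$
If both inequalities hold, one of $\hat h(\Psi)$, $\hat s(\Psi^-)$, $\hat s(\Psi^+)$ deviates from its mean by at least $c_3J\mu w^k/6$. By Lemma \ref{l:dev}, for some constant $c_4$,
$$\P(\Omega\mbox{ holds and the challenge succeeds})\leq6e^{-2c_4J}.$$
By Lemma \ref{l:poly}(iii), the sum of these bounds over all challenges of weight at least $J_0$ is at most
$$6e^{-c_4J_0}\prod_A\sum_{q\in\NN_A}e^{-c_4\|q-q_A^\star\|_A/\delta}\leq6e^{-c_4J_0}C^{(2/w)^k}.$$
Here the product is over all cells, and the term $q=q_A^\star$ accounts for the cells outside the challenge. For $J_0=C_4w^{-k}$ with $C_4$ large enough, this is at most $6\exp(-w^{-k})$.\\

\noindent\textit{Step 3: conclusion.} Outside an event of probability $C\exp(-cw^{-k})$, no challenge of weight at least $J_0$ succeeds. Consider the cells where $\Delta_A(q_A^\star)\geq C_3(\delta+v_A)$, if there are any, and take in each the farthest polynomial that beats $q_A^\star$. This is a successful challenge, so its weight is less than $J_0$. Hence
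$$w^k\sum_A\Delta_A(q_A^\star)\leq C_4\delta+C_3w^k\sum_A(\delta+v_A)\leq\big(C_4+C_3(2^k+c_2)\big)\delta.$$
The result follows from \eqref{eq:tournament}.
\fin

\subsection{Proof of Theorem \ref{t:upper}}

By \eqref{eq:delta0}, there is $j^\star\geq0$ with $\delta^\star\leq2^{-j^\star}\delta_0<2\delta^\star$. For $j\leq j^\star$, monotonicity gives $\Phi(\delta_j,\ell^\star(\delta_j))\geq1$. So $\delta_j$ belongs to the grid, $\ell_j\leq\ell^\star(\delta_j)$, and $(\delta_j,\ell_j)$ is admissible.

By Proposition \ref{p:fixed}, we have $d_\Delta(\hat G_j,G_K^\star)\leq C_0\delta_j$ for all $j\leq j^\star$, except on an event of probability at most
$$C(1+\log n)\exp\big(-c\,\delta_0^{-k/\gamma}\big)\leq Cn^{-1/r}\leq C\delta^\star.$$
We used here that $\delta_0$ is a fixed negative power of $n$. Outside this event, the triangle inequality shows that $\hat\jmath\geq j^\star$. Then
$$d_\Delta(\hat G,G_K^\star)\leq d_\Delta(\hat G_{\hat\jmath},\hat G_{j^\star})+d_\Delta(\hat G_{j^\star},G_K^\star)\leq3C_0\delta_{j^\star}\leq6C_0\delta^\star.$$
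As $d_\Delta\leq1$, the theorem follows.
\fin

\subsection{Proof of Corollary \ref{c:phases}}

For $\gamma\geq1$ we have $\delta\leq w\leq1$. According to whether $N\delta^r$ lies in $[0,\delta]$, $[\delta,w]$, $[w,1]$ or $[1,\infty)$, equation \eqref{eq:rate} with $\zeta=0$ reads
$$n\delta^{r-1+2B}=1,\quad nN^{2B-1}\delta^{2Br}=1,\quad nN^{2\beta_d-1}\delta^{2\beta_dr+2B'/\gamma}=1,\quad\mbox{or}\quad n\delta^{r+2B'/\gamma}=1.$$
Along each of these four solutions, $\delta$ is nonincreasing in $N$ and $N\delta^r$ is increasing in $N$. By substitution, $N\delta^r$ equals $\delta$, $w$ and $1$ at $N=n^{\nu_1}$, $n^{\nu_2}$ and $n^{\nu_3}$ respectively. This identifies $\delta^\star$, and Theorems \ref{t:lower} and \ref{t:upper} apply.
\fin

\subsection{Proof of Theorem \ref{t:holder}}

Take $\delta=\bar\delta$ and $\ell=\bar\ell(\delta)$. Here $\mu=\delta$ and $v_A=0$. We have $\delta\leq\delta_0$ and $\ell\leq\delta^{1-\sigma/\bar\gamma}\leq\delta^{1/\bar\gamma}$, so
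\begin{equation}
(w\vee\ell)^\sigma\leq\delta^{\sigma/\bar\gamma}\leq\delta/\ell.
\label{eq:osc}
\end{equation}
We may assume that $n$ is so large that $L_1\delta\leq1/20$ and $\ell\leq1/20$.

Define $\tilde G$ as $\hat G_{\delta,\ell}$, with one change. In a test with $D<\ell$ and probe $\psi$, the contrasts \eqref{eq:theta} are computed with
$$\psi_1(u,y)=\psi(u,y+2\ell),\qquad\psi_2(u,y)=\psi(u,y-2\ell).$$
These functions are regular, have size $D/\delta$, and are supported in $K$.

Consider a pair $\{q,q_A^\star\}$ with $D\geq C_5\delta$, where $C_5\geq C_1\vee2L_1$ is chosen below. Suppose first that $D<\ell$. Then $\ell>\delta$, so $\ell\leq N\delta^r$. On $A$ we have $|b-\bar q|\leq D/2+L_1\delta<\ell$. Hence $\psi_1$ is supported in $G_K^\star$ and $\psi_2$ in its complement. By Lemma \ref{l:poly}(i), the union of the supports of $\psi,\psi_1,\psi_2$ has diameter at most $C(w\vee\ell)$. By \eqref{eq:osc}, condition \eqref{eq:hom} holds on this union with $\zeta=C\delta/\ell$ and some $\theta_1,\theta_2\in[0,1]$.

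Apply Lemma \ref{l:dev}, with $J=D/\delta$, to $\hat h$ at $\psi,\psi_1,\psi_2$ and to $\hat s$ at $\psi^-,\psi^+,\psi_1,\psi_2$. With probability at least $1-14e^{-c\kappa^2D/\delta}$, these seven estimates are within $\kappa Dw^k$ of their means. On this event,
$$\big||\hat h(\psi_i)|-\theta_i\hat s(\psi_i)\big|\leq(C\delta+2\kappa D)w^k,\qquad\hat s(\psi_i)\geq t_0\int\psi-\kappa\ell w^k\geq c\ell w^k,$$
provided that $\kappa$ is small. So $|\hat\theta_i-\theta_i|\leq C(\delta+\kappa D)/\ell$. Lemma \ref{l:signal} with $\vartheta_i=\hat\theta_i$ then gives
$$\iota T\geq\big[c_3D-C(\delta+\kappa D)-3\kappa D\big]w^k,$$
where $C$ depends neither on $\kappa$ nor on $C_5$. This is positive if we choose $\kappa$ small and then $C_5$ large. If $D\geq\ell$, only $\hat h(\psi)$ is involved, and Lemmas \ref{l:signal} and \ref{l:dev}(i) give the same conclusion.

In both cases $q$ beats $q_A^\star$ with probability at most $14e^{-cD/\delta}$. By Lemma \ref{l:poly}(iii),
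$$\E\Delta_A(q_A^\star)\leq C_5\delta+14\sum_{q\in\NN_A}\|q-q_A^\star\|_A\,e^{-c\|q-q_A^\star\|_A/\delta}\leq C\delta.$$
Inequality \eqref{eq:tournament} also holds for $\tilde G$, and gives the upper bound.

If $N\bar\delta^r\leq\bar\delta^{1-\sigma/\bar\gamma}$, then $\bar\delta$ solves \eqref{eq:rate} with $\zeta=0$. Since $\CC(\infty,\gamma,0)\subset\CC_\sigma(\gamma)$, Theorem \ref{t:lower} provides the matching lower bound.
\fin

\section{Appendix}
\label{s:appendix}

\subsection{Proof of Lemma \ref{l:poly}}

The polynomials of degree less than $\gamma$ form a space of finite dimension $p$, on which all norms are equivalent. This gives (i). After rescaling, it also gives $|\nabla q|\leq C\|q\|_A/w$ on $A$. Any cube $I\subset A$ of side $c_0w$ that contains a maximizer of $|q|$ then satisfies (ii), if $c_0$ is small.

By a volume comparison, at most $(2j+1)^p$ elements of $\NN_A$ lie within distance $j\delta$ of $q_0$. This gives (iii).

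The Taylor polynomial of $b$ at a point of $A$ is within $L_1-1$ of $b$ on $[0,1]^k$, and within $(L_1-1)\delta\leq1/20$ of $b$ on $A$. It is therefore bounded by $L_1$ on $[0,1]^k$ and maps $A$ into $[1/5,4/5]$. By maximality, it is within $\delta$ of an element of $\NN_A$, which proves (iv).
\fin

\subsection{Proof of Lemma \ref{l:signal}}

We treat $\iota=1$, the other case being symmetric. On $I$ we have $q_A^\star\geq\bar q+D/4$. If $C_1\geq8L_1$, it follows that $b\geq\bar q+D/8$ on $I$.

Let $I'$ be the cube with the same centre as $I$ and half its side, and put
$$E=\{(u,y):u\in I',\ 0<y-\bar q(u)\leq D/16\}.$$
Then $\psi=1$ on $E$, and $Q(E)=c_5Dw^k$ with $c_5=(c_0/2)^k/16$. If $C_1\geq2/c_5$, the definition of $v_A$ gives
$$\int_E|h|\geq\frac{t_0}2\delta^{1/\alpha}(c_5D-v_A)w^k\geq\frac{t_0c_5}4\,\frac D\delta\,\mu w^k.$$
We take $c_3=t_0c_5/4$.

If $D\geq\ell$, the probe is supported below $\bar q+D/8$, hence in $G_K^\star$. So $\int\psi h\geq\int_E|h|$.

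If $D<\ell$, the function to be integrated is $\psi h-(\vartheta_1\psi^--\vartheta_2\psi^+)s$. It equals
$$\begin{cases}
\psi(|h|-\vartheta_1s)\geq-\zeta'\psi&\mbox{for }y\leq\bar q(u),\\
\psi(|h|+\vartheta_2s)\geq\psi|h|&\mbox{for }\bar q(u)<y\leq b(u),\\
\psi(\vartheta_2s-|h|)\geq-\zeta'\psi&\mbox{for }y>b(u).
\end{cases}$$
The middle region contains $E$, and $\int\psi\leq\ell w^k$. The claim follows.
\fin

\subsection{Proof of Lemma \ref{l:dev}}

For (i), put $W(t)=\prod_i(1+|\lambda_it_i|)$ and $\Lambda=\lambda^{-B'}\ell^{-\beta_d}$. Since $\Psi$ is regular and has size $J$, Plancherel's formula gives
$$\int|\FF[\Psi]|^2W^{2M}\leq CJ\ell w^k.$$
As $\lambda_i\leq1$, the noise assumption gives $1/|\FF[\eta]|\leq C\Lambda W^{M-1}$. Moreover $\int W^{-2}\leq C/(\lambda^k\ell)$. By Plancherel's formula and the Cauchy--Schwarz inequality,
$$\|\Psi_\eta\|_2^2\leq C\Lambda^2J\ell w^k,\qquad\|\Psi_\eta\|_\infty^2\leq\frac{C\Lambda^2J\ell w^k}{\lambda^k\ell}.$$
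The condition $\Phi(\delta,\ell)\geq1$ reads $\Lambda^2\ell\leq n\mu^2w^k$. Since every $\beta_i$ exceeds $1/2$, we also have $\lambda^{-k}\leq\Lambda^2\ell$. With $J\leq2^k/(\delta w^k)$ and $\mu\leq\delta\leq\ell$, this gives
$$\frac J{\lambda^k\ell}\leq\frac{2^kn\mu^2}{\delta\ell}\leq2^kn.$$
Therefore
$$\|\Psi_\eta\|_2^2\leq CnJ(\mu w^k)^2,\qquad\|\Psi_\eta\|_\infty\leq Cn\mu w^k.$$
The densities $f*\eta$ and $g*\eta$ are bounded by $c_1$. So $\hat h(\Psi)/(\mu w^k)$ is a sum of independent variables bounded by $C$, with total variance at most $CJ$. Bernstein's inequality proves (i).

For (ii), we use $\ell\leq N\mu^2w^k$. The summands of $\hat s(\Psi)/(\mu w^k)$ are bounded by $2/(N\mu w^k)\leq2\mu/\ell\leq2$. Their total variance is at most $4c_1J\ell/(N\mu^2w^k)\leq4c_1J$. Bernstein's inequality applies again.
\fin

\end{document}
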